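\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\def\cvd{\hfill $\Box$\medskip}
\newcommand{\R}{\mathbf{R}}
\newcommand{\SOLS}{\mathrm{SOL}^{S}}
\newcommand{\SOLW}{\mathrm{SOL}^{W}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}

\title{\bf\large Pareto and Weak Pareto Solution Sets of Polynomial Vector Optimization Problems on Constraint Sets with Unbounded Interior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} We determine the solution sets of polynomial vector optimization problems on a closed semi-algebraic set $K\subseteq\R^n$ with unbounded interior, where $n\ge2$ and the number and degrees of the objectives are free. The Pareto efficient solution sets are exactly the semi-algebraic subsets of $K$, and the weak Pareto efficient solution sets are exactly the closed ones. No auxiliary variables are used. We then ask what the weak solution set $W$ says about Pareto efficient solutions. When $K$ is also the closure of its interior and $W$ has interior points, there is a dichotomy. If the interior of $W$ is bounded, then infinitely many Pareto efficient solutions exist, with no boundedness or Palais-Smale assumption on the objectives. If it is unbounded, then every semi-algebraic subset of $W$, the empty set included, is the Pareto efficient solution set of a polynomial problem whose weak solution set is $W$.

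{\bf Key words.} Existence of solutions, Weak Pareto efficiency, Polynomial vector optimization, Semi-algebraic sets.

{\bf AMS subject classifications.} 90C29, 90C23, 14P10

\section{Introduction}

We write $\|\cdot\|$ for the Euclidean norm of $\R^n$, and $\inte A$ and $\cl A$ for the interior and the closure of $A\subseteq\R^n$. Inequalities between vectors are componentwise. Given a nonempty set $K\subseteq\R^n$ and a polynomial mapping $f=(f_1,\dots,f_s):\R^n\to\R^s$, consider the problem
$$\mathrm{VOP}(K,f):\quad \mathrm{Min}_{x\in K}\,f(x).$$
A point $x\in K$ is a Pareto efficient solution if no $x'\in K$ satisfies $f(x')\le f(x)$ and $f(x')\ne f(x)$. It is a weak Pareto efficient solution if no $x'\in K$ satisfies $f(x')<f(x)$. The two solution sets are written $\SOLS(K,f)\subseteq\SOLW(K,f)$. Both can be empty when $K$ is unbounded.

Much is known about their nonemptiness. Kim, Pham and Tuyen \cite{KPT} obtained Pareto efficient solutions of unconstrained polynomial problems from a bounded section of the image and a Palais-Smale or tameness condition. Duan et al.\ \cite{Duan} treated semi-algebraic constraints, and Kim et al.\ \cite{KMPT} treated locally Lipschitz objectives on closed sets. Liu, Li and Mastroeni \cite{LLM} gave corresponding criteria for weak solutions. Their starting point is that a weak solution exists if and only if some objective is constant on a sublevel set of $f$ through a feasible point. Convex polynomial problems are studied in \cite{LSJ,LHH}, and problems that are nondegenerate at infinity in \cite{JLP}.

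Less is known about the shape of the solution sets. Huong, Yao and Yen \cite{HYY} studied their connected components by semi-algebraic methods. Both sets are semi-algebraic when the data are; see \cite[Remark 3.2]{KPT} and \cite{Hieu1}. For convex polynomial data the weak solution set is connected \cite{Hieu2}. These results are the closest to ours, and they give necessary conditions. They leave open which sets actually occur, and how far $\SOLW(K,f)$ restricts $\SOLS(K,f)$. Realization questions of a similar kind have been studied for Nash equilibria \cite{Datta,VV} and for images of polynomial mappings \cite{FGU}.

We prove the following results, in which $n\ge2$ and the number and degrees of the objectives are free.
\begin{itemize}
\item On a closed semi-algebraic set $K$ with unbounded interior, every semi-algebraic subset is a Pareto efficient solution set, and every closed semi-algebraic subset is a weak Pareto efficient solution set (Theorem \ref{char}). The sets are realized exactly, in the original variables.
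\item The two sets can be prescribed simultaneously. Any semi-algebraic sets $E\subseteq W\subseteq K$, with $W$ closed and $\inte W$ unbounded, are the two solution sets of one polynomial problem (Theorem \ref{main}).
\item Suppose that $K$ is unbounded and is the closure of its interior. If $\inte\SOLW(K,f)$ is nonempty and bounded, then $\SOLS(K,f)$ is infinite (Theorem \ref{exist}). For such semi-algebraic $K$, this settles which weak solution sets with interior points force a Pareto efficient solution to exist (Theorem \ref{dich}).
\end{itemize}

Section 2 collects the tools. Section 3 contains the existence theorem, and Section 4 the construction. Section 5 derives the characterizations, and Section 6 lists the cases that remain open.

\section{Preliminaries}

\subsection{Sublevel sets and domination}

We say that $x'$ {\it dominates} $x$ if $f(x')\le f(x)$ and $f(x')\neq f(x)$, and that $x'$ {\it strictly dominates} $x$ if $f(x')<f(x)$. As in \cite{LLM}, we put $f_I:=(f_i)_{i\in I}$ for $I\subseteq\{1,\dots,s\}$, and
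$$K_x:=\{v\in K\mid f(v)\le f(x)\}\qquad(x\in K).$$
If $x\in\SOLW(K,f)$, then $K_x\subseteq\SOLW(K,f)$, and every $v\in K_x$ satisfies $f_i(v)=f_i(x)$ for some $i$. If $K_x$ is compact, then it contains a Pareto efficient solution, namely any minimizer of $f_1+\dots+f_s$ on $K_x$.

\subsection{Semi-algebraic sets}

A set is {\it semi-algebraic} if it is a finite union of sets $\{h=0,\ g_1>0,\dots,g_r>0\}$ defined by polynomials. It is {\it basic open} if it has the form $\{g_1>0,\dots,g_r>0\}$. We use the Tarski-Seidenberg theorem and the standard facts on dimension and stratification from \cite{BCR}. In particular, a semi-algebraic set has the same dimension as its Zariski closure. The letter $t$ is reserved for the polynomial
$$t(x):=1+\|x\|^2.$$

\begin{lemma}\label{tools}
The following statements hold.
\begin{itemize}
\item[\rm(i)] {\rm\cite[Theorem 2.7.2]{BCR}} Every open semi-algebraic subset of $\R^n$ is a finite union of basic open sets.
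\item[\rm(ii)] {\rm\cite[Proposition 2.6.2]{BCR}} A continuous semi-algebraic function on a closed semi-algebraic subset of $\R^n$ is bounded in absolute value by $Ct^l$, for some $C>0$ and some integer $l\ge0$.
\item[\rm(iii)] {\rm(Br\"ocker and Scheiderer; see \cite[Theorem 6.5.1]{BCR})} If $Y$ is an algebraic set of dimension $r\ge1$ and $S$ is basic open, then $Y\cap S$ can be defined in $Y$ by $r$ strict polynomial inequalities.
\item[\rm(iv)] {\rm(see \cite[Lemma 2.1]{KPT})} Every unbounded semi-algebraic set contains the image of a continuous semi-algebraic curve $\gamma:[1,\infty)\to\R^n$ with $\|\gamma(\rho)\|\to\infty$ as $\rho\to\infty$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{open}
Let $F:\R^n\to\R^r$ be a polynomial mapping. There is an algebraic set $Z\ne\R^n$ such that, for $x\notin Z$, the image of each neighborhood of $x$ is a neighborhood of $F(x)$ in $F(\R^n)$.
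\end{lemma}
{\it Proof}\,\, Let $\rho$ be the maximal rank of the Jacobian of $F$. The semi-algebraic set $M:=F(\R^n)$ has dimension $\rho$. It is a $\rho$-dimensional $C^1$ manifold near each of its points outside a semi-algebraic set $M'$ of smaller dimension. Let $Z$ be the union of the set where the rank is less than $\rho$ and the preimage of the Zariski closure of $M'$. Both are proper algebraic subsets of $\R^n$. Near any $x\notin Z$, the mapping $F$ is a submersion into the manifold part of $M$, and submersions are open. \cvd

\section{A criterion for the nonemptiness of the Pareto efficient solution set}

In this section $K$ is closed, but need not be semi-algebraic. The idea of isolating the objectives that cannot be improved inside a sublevel set comes from \cite[Proposition 3.1]{LLM}. For polynomials, such ties usually survive a perturbation of the point.

\begin{proposition}\label{ties}
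Let $f$ be a polynomial mapping and $W:=\SOLW(K,f)$. There is an algebraic set $Z\neq\R^n$ with the following property: if $x\in(\inte W)\setminus Z$, then every $v\in K_x$ has a neighborhood $V$ with $V\cap K\subseteq W$.
\end{proposition}
{\it Proof}\,\, Let $Z$ be the union of the sets that Lemma \ref{open} gives for the mappings $f_I$ with $I\ne\emptyset$. Take $x\in(\inte W)\setminus Z$ and $v\in K_x$, and put $I:=\{i\mid f_i(v)=f_i(x)\}\ne\emptyset$. By continuity, there are neighborhoods $O\subseteq W$ of $x$ and $V$ of $v$ such that
$$f_i(v')<f_i(x')\qquad\text{for all } i\notin I,\ v'\in V,\ x'\in O.$$
The set $f_I(O)$ is a neighborhood of $f_I(x)=f_I(v)$ in $f_I(\R^n)$. Hence we can shrink $V$ so that $f_I(V)\subseteq f_I(O)$. For $v'\in V\cap K$, choose $x'\in O$ with $f_I(x')=f_I(v')$. Then $v'\in K_{x'}\subseteq W$. \cvd

\begin{theorem}\label{exist}
Let $K=\cl\inte K$ and let $f$ be a polynomial mapping. If $\inte\SOLW(K,f)$ is nonempty and bounded, then $\SOLS(K,f)\ne\emptyset$. If, in addition, $K$ is unbounded, then $\SOLS(K,f)$ is infinite.
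\end{theorem}
{\it Proof}\,\, Keep the notation of Proposition \ref{ties}. The open set $(\inte W)\setminus Z$ is nonempty. Let $x$ belong to it, let $v\in K_x$, and take $V$ open. Then $V\cap\inte K\subseteq\inte W$, and $v$ lies in the closure of $V\cap\inte K$. Thus $K_x\subseteq\cl\inte W$. So $K_x$ is compact and contains a Pareto efficient solution $v^*$. Moreover, $f_i(x)=f_i(v^*)$ for some $i$.

Suppose that $\SOLS(K,f)$ is finite. Then finitely many algebraic sets $\{f_i=f_i(v^*)\}$ cover a nonempty open set, so some $f_i$ is constant. This gives $W=K$, and hence $K=\cl\inte W$ is bounded. \cvd

\begin{example}\rm
The interior must be nonempty. Let $K=\R^2$ and $f(x)=(x_1,-x_1x_2^2)$. A point with $x_1>0$ is strictly dominated by $(x_1/2,\rho)$ for large $\rho$. A point with $x_1\le0$ is dominated by $(x_1-1,0)$, strictly so if $x_1x_2\ne0$. The two objectives are never both negative. Therefore
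$$\SOLW(K,f)=\{x\mid x_1\le0,\ x_1x_2=0\},\qquad\SOLS(K,f)=\emptyset.$$
Neither $f_1$ nor $f_2$ is bounded below, so no subproblem $\mathrm{VOP}(K,f_I)$ has a Pareto efficient solution. Thus the passage to a subproblem in \cite[Proposition 3.3]{LLM} can fail on $K$, although it is valid on a sublevel set, as in \cite[Corollary 3.1]{LLM}.
\end{example}

\section{Polynomial problems with prescribed solution sets}

This section proves our main result.

\begin{theorem}\label{main}
Let $n\ge2$ and let $E\subseteq W\subseteq\R^n$ be semi-algebraic sets with $W$ closed. Let $U\subseteq\R^n$ be an unbounded open semi-algebraic set, and assume that $U\subseteq W$ or that $E=W$. Then there are $s\ge1$ and a polynomial mapping $f:\R^n\to\R^s$ such that
$$\SOLS(K,f)=E\cap K\quad\text{and}\quad\SOLW(K,f)=W\cap K$$
for every set $K$ with $U\subseteq K\subseteq\R^n$.
\end{theorem}

We cut the complement of $E$ into pieces defined by sign conditions. Each piece receives a family of objectives that encodes these conditions, and sequences that escape to infinity inside $U$. Along such a sequence the objectives of its own family tend to zero, while those of the other families tend to $-\infty$. The remaining objectives forbid unwanted dominations and create the ties needed on $W\setminus E$.

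\subsection{A polynomial coordinate on an unbounded open set}

\begin{lemma}\label{chart}
Let $n\ge2$, let $S\subseteq\R^n$ be an unbounded open semi-algebraic set, and let $L>0$. There is a polynomial $y$ such that:
\begin{itemize}
\item[\rm(i)] $y>0$ on $\R^n$ and $\{y\le L\}\subseteq S$;
\item[\rm(ii)] for all large $\tau$, the polynomial $y$ takes every value in $[\tau^{-2},L]$ on the sphere $\{t=\tau\}$.
\end{itemize}
\end{lemma}
{\it Proof}\,\, By Lemma \ref{tools}(i), we may assume that $S$ is basic open. Let $\Gamma\subseteq S$ be the image of a curve from Lemma \ref{tools}(iv). It is closed and meets every large sphere centered at the origin. Its Zariski closure $Y$ has dimension one, so $Y=\{P=0\}$ for a nonzero polynomial $P\ge0$. By Lemma \ref{tools}(iii), there is a polynomial $a$ with $Y\cap S=Y\cap\{a>0\}$.

Applying Lemma \ref{tools}(ii) to $1/a$ on $\Gamma$, we find $l_0$ such that $b:=t^{l_0}a-1$ tends to $+\infty$ along $\Gamma$. The closed set $F:=\{b\ge0\}\setminus S$ misses $Y$. Applying Lemma \ref{tools}(ii) to $b/P$ on $F$, we find $C>0$ and $l$ such that $b<Ct^lP$ on $F$. We may take $2l>\deg b$. Put
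$$\chi:=b-Ct^lP.$$
If $\chi(x)\ge0$, then $b(x)\ge0$ and $x\notin F$, so $x\in S$. The polynomial $\chi$ tends to $+\infty$ along $\Gamma$. It tends to $-\infty$ along any ray on which $P$ is not identically zero. Since spheres are connected, $\chi$ takes every value in $[0,1]$ on $\{t=\tau\}$ for large $\tau$.

We now use the classical positive polynomial $u^2+(uv-1)^2$ and set
$$y:=L\big(\chi^2+(t^2\chi-1)^2\big).$$
Then $y>0$, and $y>L$ wherever $\chi<0$. This proves (i). On $\{t=\tau\}$ we have $y=L$ where $\chi=0$, and $y=L\tau^{-4}$ where $\chi=\tau^{-2}$. Connectedness gives (ii). \cvd

\subsection{Construction of the objectives}

Let $E$, $W$ and $U$ be as in Theorem \ref{main}, and put
$$X:=W\setminus E,\qquad\Omega:=\R^n\setminus W.$$
Write $\Omega$ as a finite union of nonempty basic open sets. Write $X$ as a finite union of nonempty sets, each of which is basic open or {\it thin}. Here a thin set is the intersection of a basic open set with the zero set of a nonzero polynomial. Number these pieces so that, for suitable integers $1\le p\le m$,
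\begin{itemize}
\item $B_0,\dots,B_{p-2}$ are the pieces of $\Omega$ and the thin pieces of $X$;
\item $B_p,\dots,B_{m-1}$ are the basic open pieces of $X$.
\end{itemize}
Either list may be empty. The indices $p-1$ and $m$ carry no piece and are called {\it auxiliary}. The other indices in $\{0,\dots,m\}$ are called {\it ordinary}. For ordinary $j$, let $G_j$ be the finite set of polynomials required to be positive on $B_j$; we include the constant $1$ in $G_j$. If $B_j$ is thin, let $h_j=0$ be its equation.

All these polynomials are nonzero. Removing their zeros from $U$ leaves a dense, hence unbounded, subset of $U$. So there is an unbounded open semi-algebraic set $S\subseteq U$ on which each of them has a constant nonzero sign. Every piece either contains $S$ or misses it, and thin pieces miss it. By the hypothesis of Theorem \ref{main}, one of three cases occurs:
$$\text{Case I: } S\subseteq E;\qquad\text{Case II: } S\subseteq X;\qquad\text{Case III: } S\subseteq\Omega\text{ and }X=\emptyset.$$

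Take $y$ from Lemma \ref{chart} with $L:=2m+6$. For a polynomial $g$ of constant nonzero sign on $S$, put
$$\widehat g:=\begin{cases}(m+2-y)\,g&\text{if }g>0\text{ on }S,\\ -(m+2-y)^2g&\text{if }g<0\text{ on }S.\end{cases}$$
Then $\widehat g>0$ on $\{y<m+2\}$ and $\widehat g=0$ on $\{y=m+2\}$. On $\{y>m+2\}$ it has the sign of $-g$. For thin $B_j$, let
$$H_j:=(m+2-y)^2h_j^2,$$
which is also positive on $\{y<m+2\}$. By Lemma \ref{tools}(ii), there is an integer $k\ge2$ such that
\begin{equation}\label{k}
\inf_{\{y\le m+1\}}t^{k-1}\widehat g>0\qquad\text{and}\qquad\inf_{\{y\le m+1\}}t^{k-1}H_j>0
\end{equation}
for all $g$ in the sets $G_j$ and all thin $B_j$.

Let $N$ be an odd positive integer, to be fixed below. Define
\begin{align*}
\varphi_j&:=1+t^2(j+1-y)\quad(0\le j<m),\qquad\varphi_m:=m+3-y,\\
e_j&:=t^k(y-j)^N\varphi_j\quad(0\le j\le m),\\
\ell_j&:=1-t\,(y-j)(p-y)\prod_{0\le i\le m,\ i\ne j}(y-i)^4\quad(0\le j<p),\\
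d&:=t\,(m+1-y),\\
c&:=(p-y)\Big(1+t\prod_{i=p+1}^m(y-i)^2\Big),\qquad q:=(y-p)\prod_{j=0}^{p-1}\ell_j^2.
\end{align*}
Observe that
\begin{equation}\label{above}
\ell_j\ge1,\qquad c\le p-y,\qquad q\ge y-p\qquad\text{on }\{y\ge p\}.
\end{equation}
The components of $f$ form three groups.

\medskip
{\it Group 1} consists of $x_l-d$ and $-x_l-d$ for $l=1,\dots,n$, together with $-d^2$.

\medskip
{\it Group 2} consists of the members of the families $\mathcal F_j^{>}$ and $\mathcal F_j^{\ge}$, $0\le j\le m$, where
\begin{align*}
\mathcal F_j^{>}&:=\{\widehat g\,e_j\mid g\in G_j\}&&\text{if $j$ is ordinary},\\
\mathcal F_j^{>}&:=\{e_j\}&&\text{if $j$ is auxiliary},\\
\mathcal F_j^{\ge}&:=\{H_j\,e_j\,\ell_j^2\}&&\text{if $j$ is ordinary and $B_j$ is thin},\\
\mathcal F_{p-1}^{\ge}&:=\{t^k(y-p+1)^N(p-y)\,\ell_{p-1}^2\}&&\text{in Case II}.
\end{align*}
All other families $\mathcal F_j^{\ge}$ are empty.

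\medskip
{\it Group 3} consists of
\begin{align*}
&-c,\quad-c^2,\quad y,\quad(y-m-3)^2&&\text{in Case I},\\
&-c,\quad-c^2,\quad q,\quad q^2&&\text{in Case II},
\end{align*}
and is empty in Case III.

\medskip
Each member of $\mathcal F_j^{>}\cup\mathcal F_j^{\ge}$ is $(y-j)^N$ times a polynomial that does not depend on $N$. Choose $D>0$ so that all these polynomials are $O(t^D)$ on $\R^n$, and fix an odd $N>2D$. This completes the definition of $f$.

\subsection{Restrictions on dominating points}

The sets $\Sigma_j:=\{e_j>0\}$ are the overlapping strips
$$\Sigma_j=\{j<y<j+1+t^{-2}\}\quad(j<m),\qquad\Sigma_m=\{m<y<m+3\}.$$
Since $y>0$, their union is $\{y<m+3\}$. Let $A_j$ be the set on which all members of $\mathcal F_j^{>}$ are positive and all members of $\mathcal F_j^{\ge}$ are nonnegative. For $j<m$ we have $e_j<0$ on $\{y>m+2\}$. From the signs of $\widehat g$ and from \eqref{above} we obtain
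\begin{equation}\label{A}
A_j=\begin{cases}
\Sigma_j\cup\big(B_j\cap\{y>m+2\}\big)&\text{if $j$ is ordinary},\\
\{p-1<y\le p\}&\text{if $j=p-1$, in Case II},\\
\Sigma_j&\text{otherwise}.
\end{cases}
\end{equation}

\begin{lemma}\label{gate}
Suppose that $x'\in\R^n$ dominates $x\in\R^n$. Then $d(x')>d(x)$ and $y(x')<m+1$; in particular, $x'\in S$. Let $j\in\{0,\dots,m\}$ be defined by $j<y(x')\le j+1$. Then $x',x\in A_j$. In Cases I and II, strict domination implies $j<p$.
\end{lemma}
{\it Proof}\,\, Group 1 gives $|x'_l-x_l|\le d(x')-d(x)$ for all $l$. As $x'\ne x$, we get $d(x')>d(x)$. Together with $d(x')^2\ge d(x)^2$, this forces $d(x')>0$, that is, $y(x')<m+1$. By \eqref{A}, $x'\in A_j$. Since $f(x)\ge f(x')$, also $x\in A_j$.

In Cases I and II, strict domination gives $c(x')>c(x)$ and $c(x')^2>c(x)^2$. Hence $c(x')>0$, which means $y(x')<p$. \cvd

\subsection{Dominating sequences}

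\begin{definition}\rm
Let $0\le j\le m$. A sequence in $\R^n$ is a {\it $j$-sequence} if, along it, $t\to\infty$ and
$$C^{-1}t^{-1}\le y-j\le Ct^{-1/2}\qquad\text{for some constant }C>0.$$
\end{definition}

\begin{lemma}\label{limits}
Along every $j$-sequence:
\begin{itemize}
\item[\rm(i)] $\ell_i\to1$ for all $i<p$ with $i\ne j$;
\item[\rm(ii)] the members of $\mathcal F_j^{>}\cup\mathcal F_j^{\ge}$ tend to $0$;
\item[\rm(iii)] all other objectives of Groups 1 and 2 tend to $-\infty$;
\item[\rm(iv)] $c\to+\infty$ if $j<p$, and $q\to j-p$ if $j\ge p$.
\end{itemize}
\end{lemma}
{\it Proof}\,\, Statement (i) holds because $t(y-j)^4=O(t^{-1})$. The polynomials in (ii) are $O(t^{D-N/2})$. Statement (iv) follows from the definitions and (i).

For (iii), we have $d\ge t/2$ eventually, while $|x_l|\le t^{1/2}$. This settles Group 1. If $i>j$, then $(y-i)^N\to(j-i)^N\le-1$, and $\varphi_i\ge1$ eventually. If $i<j$, then $(y-i)^N\ge1$ and
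$$\varphi_i\le1-t^2(y-j)\le1-t/C.$$
In both cases $e_i\le-t^k/2$ eventually. By \eqref{k} and (i), every objective built from $e_i$ tends to $-\infty$.

It remains to consider the member of $\mathcal F^{\ge}_{p-1}$ when $j\ne p-1$. The product $(y-p+1)^N(p-y)$ has a negative limit if $j<p-1$, and is at most $-1/(Ct)$ if $j\ge p$. Since $k\ge2$ and $\ell_{p-1}\to1$, this objective also tends to $-\infty$. \cvd

\begin{lemma}\label{seq}
Let $0\le j\le m$.
\begin{itemize}
\item[\rm(i)] If $j<p$, there is a $j$-sequence on which $\ell_j=0$, and hence $q=0$.
\item[\rm(ii)] If $j<p$ and $a<0$, there is a $j$-sequence on which $q=a$.
\item[\rm(iii)] If $j\ge p$ and $a<p-j$, there is a $j$-sequence on which $c=a$.
\end{itemize}
\end{lemma}
{\it Proof}\,\, The functions $\ell_j$, $q$ and $c$ are polynomials in $(y,t)$. By Lemma \ref{chart}(ii), it suffices to find, for each large value of $t$, a solution $y$ of the required equation that obeys the bounds of a $j$-sequence, with $C$ independent of $t$. We use the intermediate value theorem. All limits below are taken as $t\to\infty$, with $\beta>0$ fixed.

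(i) At $y=j+\beta/t$ we have $\ell_j\to1-\beta\kappa$, where $\kappa:=(p-j)\prod_{i\ne j}(j-i)^4>0$. So $\ell_j$ has a zero between $j+1/(2\kappa t)$ and $j+2/(\kappa t)$.

(ii) At this zero $q=0>a$. At $y=j+\beta/t$ we have $q\to(j-p)(1-\beta\kappa)^2$, which is less than $a$ for large $\beta$.

(iii) Let $\rho>0$ be the product of the numbers $(j-i)^2$ over $p<i\le m$, $i\ne j$. At $y=j+\beta/t$, the limit of $c$ is $p-j$ if $j>p$, and $-\beta\rho$ if $j=p$. It exceeds $a$ for small $\beta$. At $y=j+\beta t^{-1/2}$, the limit is $(p-j)(1+\beta^2\rho)$ if $j>p$, and $-\infty$ if $j=p$. It is less than $a$ for large $\beta$. \cvd

\subsection{Proof of Theorem \ref{main}}

By Lemma \ref{gate}, every point that dominates another lies in $S\subseteq U\subseteq K$. It is therefore enough to treat $K=\R^n$. We must show that the points of $E$ are not dominated, that those of $X$ are dominated but not strictly dominated, and that those of $\Omega$ are strictly dominated. Lemma \ref{limits} gives the following fact.

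\begin{itemize}
\item[$(*)$] Let $x\in A_j$, and let $x'$ be a sufficiently late term of a $j$-sequence. Every objective of Groups 1 and 2 is strictly smaller at $x'$ than at $x$, except possibly a member of $\mathcal F_j^{\ge}$ that vanishes at $x$.
\end{itemize}

{\it Step 1. Points with $y(x)\ge m+3$.} By \eqref{A}, such a point belongs to $A_j$ exactly when $j$ is ordinary and $x\in B_j$. Hence, by Lemma \ref{gate}, it is not dominated if $x\in E$.

Let $x\in X$, so that we are in Case I or II, and suppose that $x'$ strictly dominates $x$. Lemma \ref{gate} gives $j<p$ with $x',x\in A_j$. Then $B_j$ is a thin piece of $X$. The objective $H_je_j\ell_j^2$ vanishes at $x$ and is nonnegative at $x'$, a contradiction.

Now let $x\in B_j$; we find a point that dominates it. In Case I we have $x\notin S$, so $y(x)>2m+6$. Then $y$ and $(y-m-3)^2$ are strictly smaller at late terms of any $j$-sequence than at $x$.

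If $j<p$, take the sequence of Lemma \ref{seq}(i). Along it $-c$ and $-c^2$ tend to $-\infty$, and $q=0$, whereas $q(x)>0$ by \eqref{above}. The member of $\mathcal F_j^{\ge}$, if there is one, vanishes on the sequence. By $(*)$, late terms dominate $x$. They do so strictly if $B_j\subseteq\Omega$, because then $\mathcal F_j^{\ge}=\emptyset$.

If $j\ge p$, then $c(x)\le p-y(x)<p-j$. Take the sequence of Lemma \ref{seq}(iii) with $a=c(x)$. On it $-c$ and $-c^2$ have the same values as at $x$. Moreover $q\to j-p$, and
$$0\le j-p<y(x)-p\le q(x).$$
So $q$ and $q^2$ are eventually smaller than at $x$. Since $\mathcal F_j^{\ge}=\emptyset$, late terms dominate $x$ by $(*)$.

\medskip
The points not covered by Step 1 lie in $S$. We treat them case by case.

\medskip
{\it Step 2. Points with $y(x)<m+3$ in Case I.} Here $x\in E$. Suppose that $x'$ dominates $x$. The objectives $y$ and $(y-m-3)^2$ force $y(x')=y(x)$. By Lemma \ref{gate}, this common value is less than $m+1$ and $d(x')>d(x)$. Hence $t(x')>t(x)$. Let $j<y(x)\le j+1$. For this fixed value of $y$, the function $e_j$ is strictly increasing in $t$. The family $\mathcal F_j^{>}$ contains $e_j$ or $(m+2-y)e_j$, so some objective is larger at $x'$ than at $x$. This is a contradiction.

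\medskip
{\it Step 3. Points with $y(x)<m+3$ in Case II.} Here $x\in X$.

First let $y(x)\le p$. Then $q(x)\le0$, so $q$ and $q^2$ cannot both decrease strictly, and $x$ is not strictly dominated. Let $j<y(x)\le j+1$. Then $j<p$ and $x\in A_j$. Take a $j$-sequence on which $q=q(x)$, using Lemma \ref{seq}(i) if $q(x)=0$ and Lemma \ref{seq}(ii) otherwise. Along it $-c$ and $-c^2$ tend to $-\infty$. If a member of $\mathcal F_j^{\ge}$ vanishes at $x$, then $\ell_j(x)=0$ or $y(x)=p$. In that event $q(x)=0$, so $\ell_j=0$ on the sequence and this member vanishes there too. By $(*)$, late terms dominate $x$.

Next let $p<y(x)<m+3$. For ordinary $j<p$, the piece $B_j$ is thin or lies in $\Omega$, so it misses $S$; also $\Sigma_j\subseteq\{y<p\}$, because $j\le p-2$. By \eqref{A}, $x$ lies in no $A_j$ with $j<p$. Hence $x$ is not strictly dominated, by Lemma \ref{gate}. On the other hand, $x\in\Sigma_j\subseteq A_j$ for some $j\ge p$. The last paragraph of Step 1 applies without change, since in Case II it uses only $x\in A_j$ and $y(x)>j$. Thus $x$ is dominated.

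\medskip
{\it Step 4. Points with $y(x)<m+3$ in Case III.} Here $x\in\Omega$, and $x\in\Sigma_j\subseteq A_j$ for some $j$. Group 3 and all the families $\mathcal F_i^{\ge}$ are empty. By Lemma \ref{seq}, $j$-sequences exist, and by $(*)$ their late terms strictly dominate $x$. \cvd

\begin{remark}\rm
Each coordinate $x_l$ is half the difference of two objectives of Group 1. So $f$ is injective, and $\|f(x)\|\to\infty$ as $\|x\|\to\infty$. For the full index set, it therefore satisfies the properness, Palais-Smale, weak Palais-Smale and M-tameness conditions of \cite{KMPT,LLM} at every sublevel, on every closed $K$.
\end{remark}

\section{Characterizations of the solution sets}

We first consider each solution set separately.

\begin{theorem}\label{char}
Let $n\ge2$, let $K\subseteq\R^n$ be a closed semi-algebraic set with unbounded interior, and let $A\subseteq K$.
\begin{itemize}
\item[\rm(i)] $A=\SOLS(K,f)$ for some polynomial mapping $f$ if and only if $A$ is semi-algebraic.
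\item[\rm(ii)] $A=\SOLW(K,f)$ for some polynomial mapping $f$ if and only if $A$ is closed and semi-algebraic. In that case $f$ can be chosen so that $\SOLS(K,f)=A$ as well.
\end{itemize}
\end{theorem}
{\it Proof}\,\, Both solution sets are semi-algebraic by the Tarski-Seidenberg theorem, and $\SOLW(K,f)$ is closed by continuity. For the converses, apply Theorem \ref{main} with $U=\inte K$. Take $(E,W)=(A,K)$ for (i), and $(E,W)=(A,A)$ for (ii). \cvd

\begin{remark}\rm
Theorem \ref{char} covers $K=\R^n$ and $K=\R^n_+$. By passing to the affine hull, it also covers every unbounded closed convex semi-algebraic set of dimension at least two.
\end{remark}

We now combine the construction with the existence theorem.

\begin{theorem}\label{dich}
Let $n\ge2$ and let $K\subseteq\R^n$ be an unbounded semi-algebraic set with $K=\cl\inte K$. Let $W\subseteq K$ be closed and semi-algebraic, with $\inte W\ne\emptyset$. The following statements are equivalent:
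\begin{itemize}
\item[\rm(i)] $\inte W$ is unbounded.
\item[\rm(ii)] For every semi-algebraic $E\subseteq W$, there is a polynomial mapping $f$ with $\SOLW(K,f)=W$ and $\SOLS(K,f)=E$.
\item[\rm(iii)] There is a polynomial mapping $f$ with $\SOLW(K,f)=W$ and $\SOLS(K,f)=\emptyset$.
\item[\rm(iv)] There is a polynomial mapping $f$ with $\SOLW(K,f)=W$ for which $\SOLS(K,f)$ is finite.
\end{itemize}
\end{theorem}
{\it Proof}\,\, Theorem \ref{main} with $U=\inte W$ gives (i) $\Rightarrow$ (ii). The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) are immediate. Theorem \ref{exist} gives (iv) $\Rightarrow$ (i). \cvd

\begin{example}\rm
Let $K=\R^2$, let $\mathbf B$ be the closed unit disc, and put
$$W_1:=\mathbf B\cup\{x_1\ge1,\ x_2=0\},\qquad W_2:=\mathbf B\cup\{x_1\ge1,\ |x_2|\le x_1^{-100}\}.$$
By Theorem \ref{char}, both are weak solution sets of polynomial problems. They are unbounded and have the same asymptotic cone. Yet every polynomial problem with weak solution set $W_1$ has infinitely many Pareto efficient solutions, while some polynomial problem with weak solution set $W_2$ has none.
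\end{example}

\begin{remark}\rm
Theorems \ref{main} and \ref{dich} fail for $n=1$. Suppose that $\SOLW(\R,f)=[0,\infty)$. Then no $f_i$ is constant, so each has finite level sets. For $K=\R$ and $x\ge0$, the set $K_x\subseteq\bigcup_i\{f_i=f_i(x)\}$ is finite. Hence $\SOLS(\R,f)\ne\emptyset$.
\end{remark}

\section{Conclusion}

On closed semi-algebraic constraint sets with unbounded interior in dimension at least two, the known necessary conditions on each solution set of a polynomial problem are also sufficient. If the constraint set is moreover the closure of its interior, then a weak solution set with interior points forces Pareto efficient solutions to exist exactly when that interior is bounded. Otherwise it places no restriction on them beyond inclusion and semi-algebraicity.

Three questions remain. First, the construction uses sequences that escape to infinity, so it does not apply to compact constraint sets. Second, when $\inte W$ is bounded or empty, we realize the pair $(W,W)$ but do not classify all pairs $(E,W)$. Third, we have not tried to minimize the number or the degrees of the objectives.

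\end{document}
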